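# $\mathbb R^{(2+\eta)k}$ is Large Enough for Robust Top-$k$ Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

The Robust Minimal Embeddable Dimension (RMED) is the least dimension in which $m$ object vectors of norm at most one allow every answer set of size at most $k$ to be retrieved with score gap $\epsilon$. Without a gap, the answer is $2k$, but the cyclic-polytope witness guarantees only a gap of $m^{-O(k)}$. For an inverse-polynomial gap, the known constructions use about $\min\{k^2,k\log(m/k)\}$ dimensions. We prove that, for every $\eta>0$, dimension $(2+\eta)k$ supports the gap $(k/m)^{C_\eta}/\sqrt k$. The constant $2$ is optimal. We then determine the dimension–margin trade-off up to universal constants: for all $k\le m/2$ and all $\epsilon\le c/\sqrt k$,
$$\mathrm{RMED}(m,k,\epsilon)=\Theta\Big(k+\frac{k\log(m/k)}{\log(1/(\epsilon\sqrt k))}\Big).$$
The proof replaces the moment curve by a multiscale linear map on a tree, whose losses in dimension and in conditioning are both summable over the scales.

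## 1 Introduction

A vector retrieval system answers a query by ranking stored object vectors against a query vector. Wang et al. (2026) showed that $2k$ dimensions realize all answer sets of size at most $k$, however many objects there are. Weller et al. (2026) showed that the dimension must grow with the number of objects once a fixed score gap is required. A finite-precision system needs some gap, but a polynomially small one is enough. The question between these two results is the following.

> For $m$ objects and answer sets of size at most $k$, how many dimensions does a score gap $\epsilon$ cost? In particular, does a dimension close to $2k$ survive when the gap must be inverse-polynomial?

Bangachev et al. (2026) settled the largest margin scale, $\epsilon\asymp1/\sqrt k$, where the dimension is $\Theta(k\log(m/k))$. At inverse-polynomial margins, their upper bound is $O(\min\{k^2,k\log(m/k)\})$ and their lower bound is $\Omega(k)$. We answer both parts of the question.

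**Dimension $(2+\eta)k$ supports an inverse-polynomial margin.** Theorem 3.1 gives the gap $(k/m)^{C}/\sqrt k$ in dimension at most $(2+\eta)k$, where $C$ depends only on $\eta$. When $m>2k$, even exact retrieval needs $2k$ dimensions.

**The packing bound is tight at every margin scale.** Theorem 4.1 determines RMED up to universal constants, simultaneously for all $m$, $k$ and $\epsilon\le c/\sqrt k$. There is no logarithmic gap and no restriction on how $k$ grows with $m$.

**Logarithmic precision is enough.** All answer sets can be retrieved with $(2+\eta)k$ integer coordinates of $O_\eta(\log m)$ bits each (Corollary 3.9).

These are existence results with very large constants. They describe the geometric capacity of single-vector retrieval and do not supply a trainable encoder.

## 2 Robust Minimal Embeddable Dimension

Throughout, $\|\cdot\|$ is the $\ell_1$ norm and $\|\cdot\|_2$ is the Euclidean norm. We write $a_\pm=\max\{\pm a,0\}$. Gaussian vectors and matrices have independent standard normal entries. Scores are inner products unless stated otherwise.

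### 2.1 Robust shattering and stable matrices

**Definition 2.1** (Wang et al., 2026). $\mathrm{RMED}(m,k,\epsilon)$ is the least $d$ for which the Euclidean unit ball of $\mathbb R^d$ contains vectors $v_1,\dots,v_m$ and, for each $S\subset[m]$ with $1\le|S|\le k$, a vector $q_S$ with
$$\min_{i\in S}\langle v_i,q_S\rangle\ge\max_{j\notin S}\langle v_j,q_S\rangle+\epsilon .$$

We always assume $1\le k\le m/2$. The Radon argument of Wang et al. (2026, Appendix A.1) gives, for every $\epsilon>0$,
$$\mathrm{RMED}(m,k,\epsilon)\ge\min\{2k,m-1\}.\tag{1}$$

**Definition 2.2.** A matrix $V\in\mathbb R^{d\times m}$ is *$(k,\epsilon)$-stable* if its columns have Euclidean norm at most one and $\|V\mu\|_2\ge\epsilon\|\mu\|$ for every $\mu\in\mathbb R^m$ with at most $k$ negative coordinates.

The number of positive coordinates of $\mu$ is unrestricted.

**Proposition 2.3.** If a $(k,\epsilon)$-stable $d\times m$ matrix exists, then $\mathrm{RMED}(m,k,\epsilon)\le d$.

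*Proof.* Use the columns as object vectors. A point of $\operatorname{conv}\{v_j:j\notin S\}$ minus a point of $\operatorname{conv}\{v_i:i\in S\}$ has the form $V\mu$, where $\|\mu\|=2$ and $\mu$ has at most $k$ negative coordinates. The two hulls are therefore at distance at least $2\epsilon$. The unit vector along a shortest segment between them is a valid query. ∎

### 2.2 Gaussian tools

A *cone* is a nonempty set closed under multiplication by nonnegative scalars. It need not be convex. For a Gaussian vector $g$, put
$$\omega(\mathcal C)^2=\mathbb E\Big(\sup_{z\in\mathcal C,\ \|z\|_2\le1}\langle g,z\rangle\Big)^2 .$$
We use four facts.

**(G1)** Products and unions satisfy
$$\omega\Big(\prod_i\mathcal C_i\Big)^2\le\sum_i\omega(\mathcal C_i)^2,\qquad \omega\Big(\bigcup_{i\le M}\mathcal C_i\Big)\le\max_i\omega(\mathcal C_i)+\sqrt{2\ln M}+1 .$$
If $T\ne\emptyset$ is the set of unit vectors of $\mathcal C$, then $\omega(\mathcal C)\le\mathbb E\sup_{x\in T}\langle g,x\rangle+1$. These bounds follow from Cauchy–Schwarz and Gaussian concentration.

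**(G2)** (Gordon, 1985.) For nonempty sets $T,T'$ of unit vectors and a Gaussian matrix $G$,
$$\mathbb E\inf_{x\in T}\sup_{y\in T'}\langle Gx,y\rangle\ge\mathbb E\sup_{y\in T'}\langle g',y\rangle-\mathbb E\sup_{x\in T}\langle g,x\rangle .$$

**(G3)** (Gordon, 1988.) If $G$ has $p$ rows, then with probability at least $1-e^{-\lambda^2/2}$, every $x\in\mathcal C$ satisfies $\|Gx\|_2\ge(\sqrt{p-1}-\omega(\mathcal C)-\lambda)\|x\|_2$.

**(G4)** If $A$ is a fixed $p\times q$ matrix with $p\ge q$, then $\|(A+G)v\|\ge\lambda\|v\|_\infty$ for all $v$, except with probability at most $q\lambda^{p-q+1}$. Indeed, failure puts some column within Euclidean distance $\lambda$ of the span of the others. Given the others, that column has $p-q+1$ independent unit-variance Gaussian coordinates orthogonal to their span.

## 3 Polynomial Margin: a Construction

**Theorem 3.1.** For every $\eta>0$ there is $C$ such that, for all $1\le k\le m/2$,
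$$\mathrm{RMED}\big(m,k,(k/m)^C/\sqrt k\big)\le(2+\eta)k .$$

A direct Gaussian projection needs order $k\log(m/k)$ rows. We first apply a change of coordinates that has polynomial distortion and makes the relevant cone narrow.

**Theorem 3.2.** For every $\eta>0$ there are $w_0$ and $C$ with the following property. For every power of two $n\ge w_0$, there are a linear map $Z:\mathbb R^{2^n}\to\mathbb R^{2^{4n}}$ and cones $\mathcal C_0,\mathcal C_2,\mathcal C_4,\dots$ such that:

1. $2^{-Cn}\|\mu\|\le\|Z\mu\|\le\|\mu\|$ for all $\mu$;
2. $\omega(\mathcal C_D)^2\le D+2$, and $\|z\|^2\le n(D+2)\|z\|_2^2$ on $\mathcal C_D$;
3. if $\mu$ has $s$ negative coordinates, then $Z\mu\in\mathcal C_D$ for some $D\le(2+\eta)s$.

Here is the idea. The objects are the leaves of a binary tree of depth $n$. At scale $w$, we represent $\mu$ by vectors stored at every $w$-th level. Each vector either lies in a cone whose size is recorded by a label, or is negligible compared with the vectors above it. Initially the labels sum to $2s$. Doubling $w$ multiplies this sum by $1+O(w^{-0.01})$ and the distortion by $2^{O(nw^{-0.13})}$. Both losses are summable, and at $w=n$ only the root remains.

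### 3.1 Prefix cones

Coordinates are indexed from $0$, and vectors are padded with zeros when needed. For even $D\ge0$, define
$$P_D(\alpha)=\{z:(z_D)_-+\|z_{>D}\|\le\alpha\|z_{\le D}\|\},\qquad [z]_D=\|z_{<D}\|+(z_D)_+ .$$
Up to relative error $\alpha$, a vector in $P_D(\alpha)$ has $D$ free coordinates, then one nonnegative coordinate, then zeros. Both $P_D(\alpha)$ and $[z]_D$ increase with $D$.

To *split* a vector $Y$ at an even number $j$ is to write $Y=(y,z)$, where $y$ consists of the first $j$ coordinates and $z$ is reindexed from $0$.

**Lemma 3.3.** Let $\Delta$ be diagonal with positive nonincreasing entries $\Delta_0,\Delta_1,\dots$.

(a) $\Delta$ maps $P_E(\alpha)$ into itself.

(b) Suppose $\Delta_{E+1}\le\rho\Delta_E$, and also $\Delta_E\le\rho\Delta_{E-1}$ if $E>0$. If $\|X\|\le a[X]_E$, then $\Delta X\in P_E(2a\rho)$.

(c) Split $Y\in P_E(\alpha)$ at $j$, where $\alpha\le1/4$. Then $y\in P_E(\alpha)$. Moreover, either $\|z\|\le\|y\|$, or $E\ge j$ and $z\in P_{E-j}(4\alpha)$.

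*Proof.* Part (a) is immediate.

For (b), the tail of $\Delta X$ has norm at most $\rho\Delta_E\,a[X]_E\le a\rho\|(\Delta X)_{\le E}\|$. If $X_E<0$, then $[X]_E=\|X_{<E}\|$, so $\Delta_E|X_E|\le a\rho\|(\Delta X)_{<E}\|$.

For (c), the claim about $y$ is immediate. If $\|z\|>\|y\|$, then $E\ge j$ and $(Y_E)_-+\|Y_{>E}\|\le2\alpha\|z\|$. This also gives $\|z_{\le E-j}\|\ge\|z\|/2$, and the claim follows. ∎

A *label* is an even nonnegative integer or the symbol $\bot$, which counts as $0$ in sums. "Labelled" means having a label other than $\bot$. When a vector with label $E$ is split at $j$, the labels of $(y,z)$ are
$$(E,\bot)\ \text{ if }E<j\text{ or }E=\bot,\qquad (j,E-j)\ \text{ otherwise},\tag{2}$$
except that $y$ gets $\bot$ when $j=0$. Splitting preserves the sum of the labels.

### 3.2 Merging at one node

A *scale* is a sufficiently large power of two $w$. Put
$$B=2^w,\qquad\delta=w^{-0.01},\qquad\sigma=2^{-w^{0.02}},$$
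and let $h,u,I,J,N$ be the least powers of two that are at least
$$w^{0.25},\quad w^{0.5},\quad w^{0.8},\quad w^{1.1},\quad w^{1.3},$$
respectively. A family of cones $\mathcal C_0,\mathcal C_2,\dots$ is *$t$-admissible* if
$$\omega(\mathcal C_D)^2\le D+2,\qquad\|z\|^2\le t(D+2)\|z\|_2^2\ \text{ on }\mathcal C_D,\tag{3}$$
and
$$\mathcal C_D\subseteq P_D(\sigma^{1.4})\cap P_{D+u}(\sigma^3)\qquad\text{for }D\le N/4.\tag{4}$$
We always set $\mathcal C_\bot=\{0\}$.

A unit vector $z\in P_D(\alpha)$ satisfies $\|z\|\le(1+\alpha)\sqrt{D+1}$ and $\langle g,z\rangle\le\|g_{\le D}\|_2+\alpha\sqrt{D+1}\,\|g\|_\infty$. Hence $P_D(\alpha)$ satisfies (3) with $t=1$ when $\alpha$ is small enough. The choice $\alpha\le\sigma$ suffices for $D\le N$ in ambient dimension at most $2^{9w}$.

The input of a merge is $x=(x_0;x_1,\dots,x_B)$, where $x_0$ belongs to a node and the other components come from its children. One admissible family is given for $x_0$ and one for the children.

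A *pattern* assigns a label $D_i$ to each component. We write $D=\sum_iD_i$, and $r$ for the number of labelled children. The input *fits* the pattern if the components lying outside their cones have total norm at most $\sigma^3\|x\|$.

A merge also uses a set $\Gamma$ of *cut points*. The *coarse* set consists of the even numbers in $[0,4I]$ and the multiples of $u$ in $[0,N]$. It has size $O(w^{0.8})$. The *fine* set also contains the even numbers in $[0,3J]$. It has size $O(w^{1.1})$.

The *output label* $E$ of a pattern is $\bot$ if all its labels are $\bot$. Otherwise, first define $E_0$:

- The pattern is *simple* if $r\le1$ and $D\le2J$. Then $E_0=D$ if $D_0\le1/\delta$, and $E_0=D+2$ if not.
- Every other pattern is *general*. Then $E_0$ is the least even number that is at least $D+\delta(D+rJ)$.

If $E_0\le N$, let $E$ be the least cut point that is at least $E_0$. If $E_0>N$, let $E=E_0+2\lceil\delta E_0\rceil$.

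**Lemma 3.4 (Merge).** Fix two $t$-admissible families in $\mathbb R^p$, where $t\le w$, $p\ge N$ and $(B+1)p\le2^{8w}$. Fix the coarse or fine set $\Gamma$ and an even $j\le J$. There is a linear map $Y$ into dimension $(B+1)p+N+1$ with
$$\sigma^{40|\Gamma|}\|x\|\le\|Yx\|\le\sigma^{-1}\|x\|\quad\text{for all }x,\tag{5}$$
and there is a $(t+1)$-admissible family $\mathcal C'$ with $\mathcal C'_D=P_D(\sigma^9)$ for $D\le N$, such that the following hold. Let $x$ fit a pattern with output label $E\ne\bot$, and split $Yx=(y,z')$ at $j$.

(a) If $E\le N$, then $Yx\in P_E(\sigma^{10})$.

(b) Either $\|z'\|\le\|y\|$, or $E\ge j$ and $z'\in\mathcal C'_{E-j}$.

(c) Suppose $j=J$, $D_0=\bot$, $r=1$ and $D\le J$. Suppose the labelled child's cone lies in $P_D(\alpha)$, with $\alpha\le\sigma$, and is supported on the first $J$ coordinates. Then $Yx\in P_D(\alpha+\sigma^{1.5})\cap P_{D+u}(\sigma^{10})$ and $\|z'\|\le\|y\|$.

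The proof is in Appendix A. One map $Y$ serves all patterns. Small simple patterns have $E=D$ exactly, which is essential because one isolated label may pass through every scale.

### 3.3 The first scale

Index the coordinates of $\mu$ by $\{0,1\}^n$. At scale $w\le n$, the nodes of level $\ell$ are the binary strings of length $\ell w$, for $0\le\ell<n/w$. They form a $B$-ary tree.

A *$w$-field* is an injective linear map $\mu\mapsto(z(\nu))_\nu$, together with an admissible family for each level. Its *distortion* is the ratio between the largest and smallest values of $\sum_\nu\|z(\nu)\|/\|\mu\|$.

**Definition 3.5.** A $w$-field has *rate* $\kappa$ and *expansion* $(A_\ell)$ if, for every $s$ and every $\mu$ with $s$ negative coordinates, there are labels $D(\nu)$ and errors $e(\nu)\ge0$ satisfying:

- **(F1)** $\sum_\nu D(\nu)\le\kappa s$, and every antichain of labelled non-root nodes has at most $4\kappa s/J$ members.
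- **(F2)** At every node, $z(\nu)\in\mathcal C_{D(\nu)}$ or $\|z(\nu)\|\le e(\nu)$.
- **(F3)** The root has $e=0$, and a node $\nu$ of level $\ell$ has $\sum_{c\text{ child of }\nu}e(c)\le A_\ell(\|z(\nu)\|+e(\nu))$.

The field is *normalized* if every $A_\ell$ equals $\sigma^{10}$. A field with all $A_\ell\ge1$ can be normalized by multiplying $z$ and $e$ on level $\ell$ by $\prod_{i<\ell}(\sigma^{10}/A_i)$. This multiplies its distortion by at most $\prod_\ell(A_\ell/\sigma^{10})$.

**Lemma 3.6.** For each fixed scale $w$ and each power of two $n\ge w$, there is a normalized $w$-field of rate $2$ and distortion $2^{O_w(n)}$, with $1$-admissible families and node dimension $2^{4w}$.

*Proof.* For $x=(y(1),\dots,y(B))\in(\mathbb R^J)^B$, define a functional on polynomials $f(\tau)$, and its moments, by
$$\Lambda(f)=\sum_{c=1}^B\sum_{i<J}y_i(c)\frac{f^{(i)}(c)}{i!},\qquad X_p=\Lambda(\tau^p)\quad(0\le p\le BJ).$$
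Suppose $y(c)\in P_{D_c}(0)$ with $D_c\le J$, and let $E=\sum_cD_c$. We claim that $[X]_E=0$ forces $x=0$.

Apply $\Lambda$ to the monic polynomial $\prod_c(\tau-c)^{D_c}$. Since $X_{<E}=0$ and $X_E\le0$,
$$0\ge X_E=\sum_c y_{D_c}(c)\prod_{c'\ne c}(c-c')^{D_{c'}} .$$
The exponents are even, so every $y_{D_c}(c)$ vanishes. Hermite interpolation by polynomials of degree less than $E$ now gives $x=0$. Taking all $D_c=J$ also shows that $x\mapsto X$ is injective.

By compactness, $\|x\|=O_w([X]_E)$ on each of these finitely many product cones. Since $[X]_E$ is Lipschitz in $x$, this persists for $y(c)\in P_{D_c}(\alpha)$ when $\alpha=\alpha(w)$ is small. Decrease $\alpha$ until the cones $\mathcal C_D=P_D(\alpha)$ for $D\le BJ$, and $\{0\}$ for larger $D$, are $1$-admissible. By Lemma 3.3(b), some $\rho=\rho(w)>0$ gives $(\rho^pX_p)_p\in P_E(\alpha/4)$.

Give each string $a\in\{0,1\}^n$ the vector $y(a)=(\mu_a,0,\dots,0)$. Its label is $2$ if $\mu_a<0$ and $0$ otherwise. Working upward, form $(\rho^pX_p)_p$ at each node from the vectors $y$ of its children. Split it into $(y(\nu),z(\nu))$ at $J$, or at $0$ for the root, and assign labels by (2). Put $e(\nu)=\|y(\nu)\|$.

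The labels of the vectors $z(\nu)$ sum to $2s$. A non-root node with labelled $z(\nu)$ has at least $J/2$ negative coordinates below it. This gives (F1). Lemma 3.3(c) gives (F2). The map used at each node is fixed and injective, which gives (F3) with $A_\ell=O_w(1)$ and gives the distortion bound. Finally, normalize and pad with zeros. ∎

### 3.4 Doubling the scale

**Lemma 3.7.** Let $w<n$ and $t+3\le w$. Suppose a normalized $w$-field has rate $\kappa$, $t$-admissible families and node dimension $2^{4w}$. Then there is a normalized $2w$-field with rate $(1+O(\delta))\kappa$, $(t+3)$-admissible families and node dimension $2^{8w}$. Its distortion is larger by a factor of at most $2^{O(nw^{-0.13})}$. The implied constants are absolute.

*Proof.* We make three passes and normalize after each one. The first gathers small labels on every $h$-th level. The second improves the antichain bound. The third joins pairs of levels.

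**The passes.** Passes 1 and 2 work from the bottom up. At a node $\nu$ of level $\ell$, they merge
$$x(\nu)=\big(z(\nu);(y(c))_{c\text{ child of }\nu}\big)$$
and split $Yx(\nu)=(y(\nu),z'(\nu))$ at a number $j_\ell$. The *carry* $y(\nu)$ goes to the parent, and $z'$ is the new field. On the last level, the incoming carries are zero and have label $\bot$.

- *Pass 1* uses coarse cut points. It has $j_\ell=0$ if $h\mid\ell$, and $j_\ell=I$ otherwise.
- *Pass 2* uses fine cut points on the positive levels divisible by $h$, and coarse ones elsewhere. It has $j_0=0$, and $j_\ell=J$ for $\ell>0$.
- *Pass 3* merges $x(\nu)=(z(\nu);(z(c))_c)$ at the nodes of even level, with coarse cut points and $j=0$. Its output lives on the tree of scale $2w$.

Labels follow Section 3.2 and rule (2), with one exception. In pass 2, call a node *idle* if $h\nmid\ell$, $D_0=\bot$ and $r=1$. At an idle node we set $E=D$, give the carry label $D$, and give $z'$ label $\bot$.

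The carry cone with label $D\le j_\ell$ on level $\ell$ consists of the vectors supported on the first $j_\ell$ coordinates that lie in
$$P_D(i_\ell\sigma^{1.5})\cap P_{D+u}(\sigma^3),\qquad i_\ell=1+((-\ell)\bmod h).$$
Larger labels have cone $\{0\}$. These families are admissible because $i_\ell\le h$. Thus Lemma 3.4 supplies a map $Y$ and an output family for each level, independently of $\mu$. Each pass multiplies the node dimension by at most $4B$, so the dimension conditions hold.

**Properties (F2) and (F3).** Suppose first that $x(\nu)$ fits its pattern. Then the carry lies in its cone. At an idle node this follows from Lemmas 3.4(c) and 3.3(c), since $i_\ell=i_{\ell+1}+1$. Elsewhere it follows from Lemmas 3.4(a) and 3.3(c) if $E<j_\ell$, and it is automatic if $E\ge j_\ell$. Lemma 3.4 also shows that $z'(\nu)$ lies in its cone or has norm at most $\|y(\nu)\|$. If $E=\bot$, fitting means $x(\nu)=0$, and both statements are trivial.

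We show by upward induction that
$$x(\nu)\text{ fits its pattern}\quad\text{or}\quad\|Yx(\nu)\|\le\sigma^{-5}e(\nu).\tag{6}$$
By (F2), (F3) and the induction hypothesis, the components outside their cones have total norm at most
$$e(\nu)+\sigma^{-5}\sum_ce(c)\le2e(\nu)+\sigma^5\|x(\nu)\| .$$
If this exceeds $\sigma^3\|x(\nu)\|$, then $\|x(\nu)\|\le4\sigma^{-3}e(\nu)$, and (5) gives (6).

The new field therefore satisfies (F2) with
$$e'(\nu)=\sigma^{-5}e(\nu)+\|y(\nu)\| .$$
This error vanishes at the root. In each pass, the old (F3) bounds the sum of $e'$ over the children of $\nu$ in the output tree by
$$\|x(\nu)\|+e(\nu)\le\sigma^{-40|\Gamma_\ell|}\big(\|z'(\nu)\|+e'(\nu)\big).$$
So the new (F3) holds with $A_\ell=\sigma^{-40|\Gamma_\ell|}$, where $\Gamma_\ell$ is the cut set of level $\ell$.

**Distortion.** Processing one level replaces disjoint blocks $x(\nu)$ by $Yx(\nu)$. By (5), this and the subsequent normalization cost a factor $\sigma^{-O(|\Gamma_\ell|)}$. There are $n/w$ levels, and at most $n/(wh)$ of them are fine. The logarithm of the total cost is
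$$O\Big(w^{0.02}\Big(\frac nw\,w^{0.8}+\frac n{wh}\,w^{1.1}\Big)\Big)=O(nw^{-0.13}).$$

**The sum of the labels.** Put $K=\kappa s$, and call $E-D$ the *slack* of a merge. In each pass, the sum of the labels grows by exactly the total slack. We show, for the passes in order, that this total is $O(\delta K)$.

A labelled output node or carry has a labelled input node at or below it. Hence the antichain bound $4K/J$ persists through all passes. In the subtree spanned by the labelled input nodes and the root, the branching nodes have at most twice as many children in total as there are leaves. Therefore
$$\sum_{\nu:\ r(\nu)\ge2}r(\nu)J\le8K.\tag{7}$$

A general pattern has slack $O(\delta(D+rJ))$. In passes 1 and 2 we have $D\le D_0+rJ$, and a general pattern with $r\le1$ has $D_0>J$. In pass 3, each label is used once, and a general pattern with $r\le1$ has $rJ\le D$. By (7), general patterns contribute $O(\delta K)$ in each pass.

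A simple pattern has $E_0-D\le2\delta D_0$. It remains to count the rounding of simple patterns to cut points. Rounding costs at most $u$ and occurs only when $E_0>4I$.

In pass 1 this forces $D_0>I$, and in pass 3 it forces $D>I$. Since $u\le\delta I$, the total cost in these passes is $O(\delta K)$.

In pass 2, simple patterns are not rounded on fine levels or at idle nodes. Apart from the root, they can be rounded only at nodes that pass 1 left labelled on levels not divisible by $h$. Call these nodes *full*. Each had $E\ge I$ in pass 1.

To count them, consider a layer of $h-1$ consecutive levels between two multiples of $h$. In pass 1, no carry enters the layer from below. The input labels and slack in a full node's subtree within its layer therefore sum to at least $I$. The lowest full nodes of the layers have disjoint such subtrees, so there are $O(K/I)$ of them. Each has fewer than $h$ ancestors in its layer. There are thus $O(hK/I)$ full nodes, and rounding at them costs
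$$O(uhK/I)=O(w^{-0.05}K).$$
At the root, rounding costs at most $\delta D$, and $D=O(K)$ by the bounds already proved for the other nodes.

**The new antichain bound.** After pass 2, a labelled non-root node had $E\ge J$. The input labels and slack in its subtree therefore sum to at least $J$. So an antichain has at most $(1+O(\delta))K/J$ members, and pass 3 preserves this bound. Since $J(2w)\le4J(w)$, (F1) holds at scale $2w$.

Finally, (4) holds at scale $2w$ because $N(2w)/4\le N(w)$ and $\sigma(w)^9\le\sigma(2w)^3$. ∎

*Proof of Theorem 3.2.* Start with Lemma 3.6 at a scale $w_0$, and apply Lemma 3.7 at $w_0,2w_0,\dots,n/2$. The final rate is
$$2\prod_w\big(1+O(w^{-0.01})\big)\le2+\eta$$
when $w_0$ is large enough. The distortion is $2^{O_\eta(n)}$ because $\sum_ww^{-0.13}$ converges over powers of two. The admissibility parameter at scale $w$ is $1+3\log_2(w/w_0)\le w-3$.

At scale $n$ there is only the root, whose error is zero. By (F2), its vector lies in the cone of its label. Take $Z\mu=z(\mathrm{root})$, scaled to have $\ell_1$ operator norm one. ∎

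### 3.5 Object vectors

**Proposition 3.8.** For every $\eta\in(0,1]$ there are $k_0$ and $C$ such that, for $k\ge k_0$ and $m\ge2k$, some $\lfloor(2+\eta)k\rfloor\times m$ matrix is $\big(k,(k/m)^C/\sqrt k\big)$-stable.

*Proof.* Constants may depend on $\eta$. Let $k'=\lceil\gamma k\rceil$ for a small constant $\gamma>0$. Apply Theorem 3.2 with $\eta/4$, and let $n\ge w_0$ be the least power of two with $k'2^n\ge m$. Then $n=O(\log(m/k))$. Pad $\mu$ with zeros, divide it into $k'$ blocks of length $2^n$, and let $\widetilde Z$ apply $Z$ to each block.

If $\mu$ has at most $k$ negative coordinates, then $\widetilde Z\mu$ lies in the union $\mathcal U$ of the products $\prod_i\mathcal C_{D_i}$ with $\sum_iD_i\le(2+\eta/4)k$. There are at most $\binom{3k+k'}{k'}$ such products. By (G1), taking $\gamma$ small and then $k_0$ large gives
$$\omega(\mathcal U)^2\le(2+\eta/2)k .$$
Cauchy–Schwarz gives $\|z\|\le\sqrt{5nk}\,\|z\|_2$ on $\mathcal U$.

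Let $G$ be Gaussian with $\lfloor(2+\eta)k\rfloor$ rows. By (G3) and concentration, two events hold together with positive probability. First, $\|Gz\|_2\ge c\sqrt k\,\|z\|_2$ on $\mathcal U$. Second, each of the at most $k2^{4n}$ columns of $G$ has Euclidean norm at most $C'\sqrt{kn}$.

The columns of $\widetilde Z$ have $\ell_1$ norm at most one. Hence $V=G\widetilde Z/(C'\sqrt{kn})$ has columns in the unit ball, and
$$\|V\mu\|_2\ge\frac{c'\,2^{-O(n)}}{n\sqrt k}\|\mu\|\ge\frac{(k/m)^C}{\sqrt k}\|\mu\|.\qquad∎$$

*Proof of Theorem 3.1.* We may assume $\eta\le1$. For $k\ge k_0$, combine Propositions 2.3 and 3.8.

For $k<k_0$, use the moment curve $v_i=(\tau_i,\dots,\tau_i^{2k})/\sqrt{2k}$ with $\tau_i=i/m$. Let $q_S$ list the nonconstant coefficients of $-4^{-k}\prod_{i\in S}(\tau-\tau_i)^2$. It lies in the unit ball, and the gap is at least $(2m)^{-2k}/\sqrt{2k}$. Since $k<k_0$ and $m/k\ge2$, this is at least $(k/m)^C$ for a suitable $C$. ∎

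**Corollary 3.9 (Finite precision).** All answer sets of size at most $k$ can be retrieved exactly by integer object and query vectors with at most $(2+\eta)k$ coordinates of $O_\eta(\log m)$ bits each.

*Proof.* Let $d$ and $\epsilon$ be the dimension and gap from Theorem 3.1. Round all coordinates toward zero to multiples of $\epsilon/(5\sqrt d)$. Each score changes by at most $2\epsilon/5$, so the gap stays positive. After scaling, the coordinates are integers of magnitude at most $5\sqrt d/\epsilon=m^{O_\eta(1)}$. ∎

## 4 Robust MED: All Margin Regimes

Write $R=1/(\epsilon\sqrt k)$.

**Theorem 4.1.** There is a universal $c>0$ such that, for all $1\le k\le m/2$ and $0<\epsilon\le c/\sqrt k$,
$$\mathrm{RMED}(m,k,\epsilon)=\Theta\Big(k+\frac{k\log(m/k)}{\log R}\Big),$$
with universal implied constants.

### 4.1 Lower bound

This direction is due to Bangachev et al. (2026, Theorem 1.5). We include a short version of their packing argument for Definition 2.1.

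Take a witness in $\mathbb R^d$, and form $k$ disjoint groups of $q=\lfloor m/k\rfloor$ objects. For a transversal $T$ of the groups, put $v_T=\sum_{i\in T}v_i$. A uniformly random $T$ has $\mathbb E\|v_T-\mathbb Ev_T\|_2^2\le k$. So for at least $q^k/2$ transversals, $v_T$ lies in one ball of radius $\sqrt{2k}$.

Each transversal agrees in more than $k/2$ groups with at most $2^kq^{k/2}$ transversals. A greedy choice gives at least $(q/16)^{k/2}$ transversals with sums in the ball, any two of which differ in at least $k/2$ groups. For two of them, the query for $T\setminus T'$ shows that $\|v_T-v_{T'}\|_2\ge\epsilon k/2$. Comparing volumes gives
$$(q/16)^{k/2}\le(1+6R)^d .$$
Together with (1), this proves the lower bound.

### 4.2 Upper bound

We hash the objects into a universe of size $kR^{\Theta(1)}$ and apply Proposition 3.8 there. Take its constants $k_0,C$ for $\eta=1$, and put
$$k_1=k_0k,\qquad Q=\lfloor k_1R^{1/(2C)}\rfloor .$$
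Since $R\ge1/c$ is large, $Q\ge2k_1$. There is thus a $3k_1\times Q$ matrix $V_0$ that is $(k_1,1/\sqrt{Rk_1})$-stable.

Choose independent uniform maps $f_1,\dots,f_L:[m]\to[Q]$, where $L$ is a positive multiple of $12$. We want
$$\sum_l|f_l(T)|\ge\tfrac{11}{12}L|T|\qquad\text{whenever }|T|\le2k.\tag{8}$$
For a set of size $s$, expose its $Ls$ values in order. Each repeats an earlier value of the same map with conditional probability at most $s/Q$. So (8) fails for some set of size $s$ with probability at most
$$\Big(\frac{em}s\Big(\frac{12es}Q\Big)^{L/12}\Big)^s .$$
The base is nondecreasing in $s$. At $s=2k$, it is at most $1/4$ for some $L=O(1+\log(m/k)/\log R)$. Hence maps satisfying (8) exist.

Let $A_l$ be the $Q\times m$ incidence matrix of $f_l$, and put $a=L^{-1}\sum_l\|A_l\mu\|$. The robust null space property of lossless expanders (Foucart and Rauhut, 2013, Theorem 13.11, with $\theta_{2k}\le1/12$) states that (8) implies
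$$\|\mu_S\|\le\tfrac14\|\mu_{S^c}\|+\tfrac32a\qquad\text{for all }\mu\text{ and all }|S|\le k .$$
Let $S$ be the negative support of $\mu$, and assume $|S|\le k$. Then $\|\mu_{S^c}\|-\|\mu_S\|=\sum_i\mu_i\le a$. The two inequalities give $\|\mu\|\le6a$.

Each $A_l\mu$ has at most $k$ negative coordinates. Stack the matrices $V_0A_l/\sqrt L$ to form $V$. Its columns lie in the unit ball, and for $R\ge36k_0$,
$$\|V\mu\|_2\ge\frac1L\sum_l\|V_0A_l\mu\|_2\ge\frac{\|\mu\|}{6\sqrt{Rk_1}}\ge\epsilon\|\mu\| .$$
The matrix $V$ has $3k_1L$ rows, so Proposition 2.3 completes the proof of Theorem 4.1. ∎

### 4.3 Regime summary

For $m>2k$, the regimes are as follows.

- For $0<\epsilon\le(k/m)^{C_\eta}/\sqrt k$, RMED lies between $2k$ and $(2+\eta)k$.
- For $\epsilon=(k/m)^{1/L}/\sqrt k\le c/\sqrt k$ with $L\ge1$, RMED is $\Theta(Lk)$.
- For $\epsilon=c/\sqrt k$, RMED is $\Theta(k\log(m/k))$, the endpoint found by Bangachev et al. (2026).

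The upper bounds also hold for cosine and Euclidean scores, with one more dimension. Use the extra coordinate to bring the objects to unit length, and normalize the queries. Cosine scores are then inner products, and the gap in Euclidean distance is at least $\epsilon/2$ (Wang et al., 2026, Section 4.3).

## 5 Related Theoretical Works

The exact $2k$ construction rests on the neighborliness of cyclic polytopes. Its sign-rank form appears in Alon et al. (1985). Weller et al. (2026) proved a packing bound for positive margins. Wang et al. (2026) formulated RMED, found its feasibility ceiling of order $1/\sqrt k$, and gave an $O(k^2\log m)$ witness at that scale.

The closest work is Bangachev et al. (2026). They proved the lower bound used in Section 4.1 and matched it at the largest margin scale. For smaller margins, they analyzed the moment curve and gave a Khatri–Rao construction with inverse-polynomial margin in dimension $\Theta(k^2)$. Theorem 3.1 lowers the dimension to $(2+\eta)k$, and Theorem 4.1 shows that their lower bound is attained throughout. Wikum et al. (2026) study the separate problem of learning a query encoder.

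Several of our tools come from compressed sensing. Donoho and Tanner (2005) linked neighborliness to nonnegative sparse recovery, and Definition 2.2 is a quantitative condition of that type. Expander matrices were analyzed by Berinde et al. (2008). Measuring cones by Gaussian width follows Gordon (1988) and Chandrasekaran et al. (2012). The upward transport of local moments in Lemma 3.6 resembles the fast multipole method (Greengard and Rokhlin, 1987). Keeping a bounded carry and leaving the excess at the node is reminiscent of q-digests (Shrivastava et al., 2004).

## 6 Conclusion

An inverse-polynomial score gap costs an arbitrarily small fraction more dimensions than exact top-$k$ retrieval. For all gaps up to a constant fraction of the feasibility ceiling, the Radon and packing bounds give the right order of the dimension. We have not determined how the exponent $C_\eta$ must behave as $\eta\to0$. In particular, we do not know whether dimension exactly $2k$ admits a gap $m^{-O(1)}$.

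# Supplementary Material

## A Proof of Lemma 3.4

All asymptotics are for $w\to\infty$, uniformly in the other data. We write $a\lesssim b$ for $a\le\sigma^{-o(1)}b$. This notation absorbs every factor $2^{O(w^{0.01}\log w)}$. Each random event used below holds with probability $1-o(1)$, simultaneously for all the patterns concerned. One choice of the random matrices therefore satisfies them all.

### A.1 The map

Let $G'$ and $G$ be independent Gaussian matrices. Define
$$U_{p,i}=\binom pi\mathbf 1\{i\le1/\delta\}+\sigma G'_{p,i}\qquad(0\le p<3J,\ 0\le i\le2J),$$
and let $U$ act on the first $2J+1$ coordinates of $x_0$. For $0\le p\le N$, put
$$(Mx)_p=\mathbf 1\{p<3J\}\Big(Ux_0+\sum_{c=1}^Bx_c\Big)_p+\sigma^2(Gx)_p .$$
Let $X=(Mx,x)$ be the concatenation, and define $Yx=\Delta X$. Here $\Delta_0=1$, and $\Delta_p/\Delta_{p-1}$ equals $\sigma^{20}$ if $p$ or $p-1$ is a cut point, and equals $1$ otherwise. Note that $N$ is the last cut point, so $\Delta$ is constant on the copy of $x$.

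With probability $1-o(1)$, all entries of $G$ and $G'$ have magnitude at most $w$. Then $\|x\|\le\|X\|\lesssim\|x\|$, which gives (5).

For patterns with $E_0\le N$, we will prove that every fitting input satisfies
$$\|x\|\le\sigma^{-4}[X]_{E_0}.\tag{9}$$
This implies $\|X\|\le\sigma^{-5}[X]_E$. Since $E$ is a cut point, Lemma 3.3(b) then gives part (a), and Lemma 3.3(c) gives part (b).

### A.2 Simple patterns

Put $a=D_0$ and $b=D-a$, reading $\bot$ as $0$. Discard the components of $x$ that lie outside their cones. In the others, discard the coordinates beyond the label and the negative part of the coordinate at the label. This changes $x$ by at most $2\sigma^{1.4}\|x\|$. It leaves a node vector $\hat z\in P_a(0)$ and a single child vector $\hat y\in P_b(0)$, either of which may be zero.

**The case $a\le1/\delta$.** Put $f(p)=\sum_{i\le a}\hat z_i\binom pi$ and $\hat X_p=\hat y_p+f(p)$ for $p\le D$. Then $\|X_{\le D}-\hat X\|\lesssim\sigma\|x\|$. Since $a$ is even, the $a$-th finite difference at $b$ gives
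$$\hat y_b+\hat z_a=\sum_{i=0}^a(-1)^i\binom ai\hat X_{b+i}\le2^a[\hat X]_D .$$
Both terms on the left are nonnegative, so each is $\lesssim[\hat X]_D$. Consequently, so are $|f(b)|,\dots,|f(b+a-1)|$.

These $a$ values and the leading coefficient determine $f$. Newton interpolation loses a factor $J^{O(a)}$, so $\|\hat z\|\lesssim[\hat X]_D$. The coordinates $p<b$ then give $\|\hat y\|\lesssim[\hat X]_D$. Hence $\|x\|\lesssim[X]_D+\sigma\|x\|$, which proves (9).

**The case $a>1/\delta$.** Consider the square submatrix of $U/\sigma$ with rows $b+1,\dots,D+1$ and columns $0,\dots,a$. Apply (G4) to it with $\lambda=w^{-5}$. The total failure probability over all $a,b$ is $O(J^3w^{-5})=o(1)$.

On these rows $\hat y$ vanishes, so $X$ equals $U\hat z$ up to an error $\lesssim\sigma^{1.4}\|x\|$. Thus
$$\|\hat z\|\lesssim\sigma^{-1}[X]_{D+2}+\sigma^{0.4}\|x\| .$$
Rows $0,\dots,b$ give the same bound for $\|\hat y\|$. This proves (9).

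**Part (c).** The pattern is simple with $E\le D+u$, so part (a) gives $Yx\in P_{D+u}(\sigma^{10})$.

If $x\ne0$, the labelled child $x_c$ lies in its cone, and the other components have total norm at most $\sigma^3\|x\|$. Hence $\widetilde X=(Mx,\sigma^{20}x)$ satisfies $\|\widetilde X-x_c\|\lesssim\sigma^2\|x_c\|$. It follows that
$$\widetilde X\in P_D(\alpha+\sigma^{1.5}),\qquad\|\widetilde X_{\ge J}\|\le\|\widetilde X_{<J}\| .$$
The vector $Yx$ is obtained from $\widetilde X$ by positive nonincreasing weights, which preserve both properties.

### A.3 General patterns with $E_0\le N/4$

Put $\xi=\delta(D+rJ)$. Since $r\ge2$ or $D>2J$, we have $\xi\ge(r+1)w^{1.09}/2$.

By (4), a fitting $x$ is within $2\sigma^3\|x\|$ of a vector $\hat x$ in a coordinate subspace determined by the pattern. This subspace has dimension at most
$$D+(r+1)(u+1)\le E_0-\xi/2 .$$
Condition on $U$. Apply (G4) with $\lambda=1/2$ to the first $E_0$ rows of $M/\sigma^2$, restricted to this subspace. The failure probability is at most $N2^{-\xi/2}$. There are at most $(BN)^{r+1}\le2^{2w(r+1)}$ such patterns with a given $r$, so the failure probabilities sum to $o(1)$.

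We obtain $\|\hat x\|\lesssim\sigma^{-2}\|(M\hat x)_{<E_0}\|$. Therefore $\|x\|\lesssim\sigma^{-2}[X]_{E_0}+\sigma\|x\|$, which proves (9).

### A.4 General patterns with $E_0>N/4$

For even $F>N/4$, let $\mathcal X_F$ be the cone consisting of $0$ and the inputs that fit some general pattern with $E_0=F$. Such a pattern has
$$r\le r_*:=\lceil Fw^{-1.09}\rceil,\qquad D+2r+2\le(1-0.9\delta)F .$$
The number of these patterns is at most
$$2(B+1)^{r_*}\binom{F+r_*+1}{r_*+1}=\exp\big(O(Fw^{-0.09})\big).$$

Write $x\in\mathcal X_F$ as $x'+v$, where $v$ collects the components outside their cones. Then $x'$ lies in the product cone of the pattern, $\|x'\|_2\le\|x\|_2$, and $\|v\|\le\sigma^3\|x\|$. By (3) and Cauchy–Schwarz,
$$\|x\|\le\sqrt{tF}\,\|x\|_2.\tag{10}$$
Apply (G1) to $x'$, and use $\langle g,v\rangle\le\|g\|_\infty\|v\|$. This gives
$$\omega(\mathcal X_F)\le\sqrt{(1-0.9\delta)F}+O(w^{-0.045}\sqrt F)+O(\sigma^3\sqrt{wtF})\le(1-\delta/3)\sqrt F.\tag{11}$$

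**The case $F\le N$.** Rows $3J,\dots,F-1$ of $M/\sigma^2$ are Gaussian, and $\sqrt{F-3J-1}\ge(1-\delta/12)\sqrt F$. Apply (G3) with $\lambda=\delta\sqrt F/12$, and take a union bound over $F$. By (11), we get $\|X_{<F}\|\ge\sigma^2\|x\|_2$ on $\mathcal X_F$. Together with (10), this proves (9).

**The case $F>N$.** Here $E=F+2\lceil\delta F\rceil$, and only part (b) is required. Let $G_*$ consist of rows $3J,\dots,N-1$ of $G$, and define
$$\mathcal Z_F=\{x\in\mathcal X_F:\|G_*x\|_2\le\sigma\|x\|\}.$$
If $x\in\mathcal X_F\setminus\mathcal Z_F$, then $\|x\|\le\sigma^{-3}[X]_N$, so $Yx\in P_N(\sigma^{10})$ by Lemma 3.3(b). If $x\in\mathcal Z_F$, then $Yx\in\mathbb R^{N+1}\times\mathcal Z_F$. By Lemma 3.3(c), part (b) therefore holds with
$$\mathcal C'_{E-j}=P_{N-j}(\sigma^9)\cup\big(\mathbb R^{N+1-j}\times\mathcal Z_F\big).$$
The labels $E-j$ are distinct for distinct $F$, and $E-j\ge F>N$. All unused labels above $N$ get the cone $\{0\}$.

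It remains to check (3). The point is that the $N$ new coordinates are paid for by a drop in width:
$$\omega(\mathcal Z_F)^2\le F-N+O(w^{-0.2}F).\tag{12}$$

To prove this, let $T$ be the set of unit vectors in $\mathcal X_F$, which we may assume nonempty. Put $N'=N-3J-1$, and choose $\varphi\in(0,\pi/2)$ with $\sin^2\varphi=N'/F$. Since $\cos^2\varphi\ge3J/N\ge w^{-0.2}$, we have $\tan\varphi\le w^{0.1}$.

Apply (G2) to $G_*$ with one extra Gaussian row $g$, taking
$$T'=\{(-\cos\varphi,\ y\sin\varphi):\|y\|_2=1\}.$$
A Gaussian vector with $N'+1$ coordinates has expected length at least $\sqrt{N'}$. With (11), this gives
$$\mathbb E\sup_{x\in T}\big(\cos\varphi\,\langle g,x\rangle-\sin\varphi\,\|G_*x\|_2\big)\le\sqrt F-\sin\varphi\sqrt{N'}=\cos\varphi\sqrt{F-N'} .$$
Thus the function
$$\Phi(G_*)=\mathbb E_g\sup_{x\in T}\big(\langle g,x\rangle-\tan\varphi\,\|G_*x\|_2\big)$$
has mean at most $\sqrt{F-N'}$. It is $w^{0.1}$-Lipschitz in the Frobenius norm. Hence
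$$\Phi(G_*)\le\sqrt{F-N'}+w^{0.1}F^{1/4},$$
except with probability $e^{-\sqrt F/2}$. These probabilities sum to $o(1)$ over all $F>N$.

By (10), a unit vector in $\mathcal Z_F$ has $\|G_*x\|_2\le\sigma\sqrt{tF}$. Using (G1) and $F\ge w^{1.3}$, we conclude that
$$\omega(\mathcal Z_F)\le\sqrt{F-N'}+w^{0.1}F^{1/4}+w^{0.1}\sigma\sqrt{tF}+1\le\sqrt{F-N'}+w^{-0.2}\sqrt F .$$
Since $J=O(w^{-0.2}F)$, this proves (12).

By (G1) and (12),
$$\omega(\mathcal C'_{E-j})^2\le F+O(w^{-0.2}F)\le E-j .$$
By (10) and Cauchy–Schwarz, every $z\in\mathcal C'_{E-j}$ satisfies
$$\|z\|^2\le(N+1+tF)\|z\|_2^2\le(t+1)(E-j)\|z\|_2^2 .$$
So $\mathcal C'$ is $(t+1)$-admissible, and the lemma follows. ∎
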